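# Polynomial-Time Quantized Recovery of Random Low-Rank Tensors: A Conditionally Tight Threshold and the Cost of Sign Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many noisy quantized entries a polynomial-time algorithm needs to recover an $n\times\cdots\times n$ tensor of fixed order $W\ge3$ and fixed CP rank. Entries are sampled uniformly and the noise law is known. For Gaussian factors and any fixed quantizer with a nonzero boundary, we give an algorithm that needs $m=n\exp(O(\log^{1/W}n))$ measurements under Probit noise and $m=n\exp(O(\log^{2/W}n))$ under Logistic noise. It knows only a bound on the boundaries, and its entrywise error is $\sqrt{n/m}$ up to logarithmic factors. Assuming that low-noise sparse learning parity with noise (LPN) is hard, both sample sizes are optimal up to the constant in the exponent. We also show, in two models, that observing only signs changes the power of $n$. For $W\ge4$ and Gaussian factors in which each row of one factor vanishes with probability $1/2$, signs require $n^{3/2-o(1)}$ measurements if Goldreich's XOR-AND generator is secure. For $W\ge3$, uniform factors and triangular noise, signs require $n^{W/2-o(1)}$ measurements if constant-noise sparse LPN is hard. In both models, one suitably placed extra boundary reduces the number to $n^{1+o(1)}$.**

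***Index Terms*—tensor recovery, quantization, CP rank, unknown boundaries, computational threshold, sparse LPN**

## I. Introduction

Ratings, images and sensor records often form tensors that have low rank but are observed only in part, and only through a coarse quantizer. Wang, Wang and Xiong [1] studied this problem with multi-bit measurements and an exact rank constraint. They bounded the error of a global maximizer of the likelihood from full observations, and proposed algorithms that also accept missing data and unknown boundaries. Their algorithmic guarantee is convergence to a critical point, so it does not tell when the tensor can be recovered efficiently.

Two natural expectations fill this gap. The first is that efficient recovery needs about $n^{W/2}$ entries, as is conjectured for noisy tensor completion [4]. The second is that a few quantization levels improve on one bit only by a constant factor. We show that the first fails for random factors, and that the second fails under standard hardness assumptions.

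The reason is that a factor matrix carries two kinds of information. The magnitudes of its entries can be read from statistics of two modes at a time, provided that the quantizer has an off-center boundary. The signs enter through parity equations. These equations are noisy, but they become exact on rows that are unusually large, and exact parities can be solved by elimination. The scarcity of large rows determines the sample size. A sign quantizer conceals which rows are large.

*a) Contributions:* The order, rank, noise law and quantizer are fixed throughout.

- We determine the polynomial-time threshold for Gaussian factors and quantizers with a nonzero boundary. It satisfies $\log(m/n)=\Theta(\log^{1/W}n)$ for Probit noise and $\log(m/n)=\Theta(\log^{2/W}n)$ for Logistic noise. The upper bound is unconditional. The lower bound assumes hardness of sparse LPN, and excludes every sample size $n\log^{O(1)}n$.
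- We prove conditional polynomial separations between the sign quantizer and a three-level quantizer, in the two models named in the abstract.
- We give an algorithm that works with unknown boundaries and has entrywise error $\sqrt{n/m}$ up to logarithms. It applies to all factors that satisfy a deterministic spreading condition.

*b) Related Work:* Statistical guarantees for binary and ordinal tensors appear in [1]–[3]. Their estimators are not known to be computable in polynomial time. For unquantized entries under uniform sampling, sum-of-squares, spectral and gradient methods use about $n^{W/2}$ samples [4]–[7]. Nearly linear sample sizes are known with side information [9] or designed sampling [10], [11]. The closest algorithmic work is [7], [8], which completes noiseless rank-one tensors by solving linear systems. We borrow their use of elimination. Our first step is spectral kernel estimation in the style of [12], and our last step uses a cross reconstruction formula like that of [11].

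Barak and Moitra [4] connected noisy completion to random parity problems, and the lower bound in Theorem 3(b) adapts their idea. Converting noisy bits into a prescribed channel is a familiar device [20], as is deriving hardness of learning from local generators [19]. Such reductions put independent noise on every measurement, so they do not directly cover our main models, in which some measurements are almost noiseless. Theorems 2 and 3(a) handle these measurements in two different ways.

*c) Preliminaries and Notations:* Tensors are calligraphic and matrices are bold. We write $\mathbf G_{(w)}$ for the mode-$w$ matricization of $\mathcal G$, $\times_w$ for the mode-$w$ product, and $\mathbf G^+$ for the pseudoinverse. For vectors, $|u|$ is the Euclidean norm, $u*v$ is the entrywise product, and $\mathbf e_a$ is a coordinate vector. The norm $\|\cdot\|_\infty$ is entrywise. We put $\lambda=\log n$, and limits are taken as $n\to\infty$.

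## II. Problem Formulation

Let $\mathbf A_1,\dots,\mathbf A_W\in\mathbb R^{n\times r}$ have rows $u_i^w$. At a position $\mathbf i=(i_1,\dots,i_W)$, the unknown tensor is

$$\mathcal X^*_{\mathbf i}=\sum_{a=1}^r\prod_{w=1}^W u^w_{i_w,a},\qquad\text{so that}\qquad |\mathcal X^*_{\mathbf i}|\le\prod_w|u^w_{i_w}|. \tag{1}$$

The quantizer has boundaries $-\infty=\omega_0<\omega_1<\dots<\omega_K=\infty$. A measurement is a pair $(\mathbf i,Q)$. The position $\mathbf i$ is uniform, and $Q=l$ if $\omega_{l-1}<\mathcal X^*_{\mathbf i}+\mathcal N\le\omega_l$, where $\mathcal N$ is independent noise with known distribution function $\Phi$. When $\mathcal X^*_{\mathbf i}=x$, the probabilities of $Q=l$ and of $Q>l$ are

$$f_l(x)=\Phi(\omega_l-x)-\Phi(\omega_{l-1}-x),\qquad \psi_l(x)=1-\Phi(\omega_l-x). \tag{2}$$

We receive $m\le n^W$ independent measurements. If $m=o(n^{W/2})$, the positions are distinct with probability $1-o(1)$, and we obtain the missing-data model of [1] with a uniform observation set.

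The *sign quantizer* has $K=2$ and $\omega_1=0$. Probit and Logistic noise are centered and have any fixed scale. We set $\kappa=1$ for the former and $\kappa=2$ for the latter.

For random factors, an estimator is *nontrivial* if, for some fixed $\varepsilon>0$ and infinitely many $n$, it achieves

$$\|\hat{\mathcal X}-\mathcal X^*\|_F^2\le(1-\varepsilon)\|\mathcal X^*\|_F^2 \tag{3}$$

with probability at least $\varepsilon$. We study two questions. (P1): How large must $m$ be for recovery in polynomial time? (P2): Does the answer depend on the quantizer?

## III. Theoretical Analysis

The algorithm needs two conditions.

**(B) Boundary.** $\Phi$ is Lipschitz. On a neighborhood of a known compact interval $I$, it is $C^3$ and $\Phi'>0$. Some boundary $\omega_{l^*}$ lies in the interior of $I$ and satisfies $\Phi''(\omega_{l^*})\ne0$. Neither $l^*$ nor $\omega_{l^*}$ is known.

For Probit or Logistic noise, (B) only asks for a nonzero boundary and a known bound on its size. Every quantizer with $K\ge3$ has a nonzero boundary.

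**(S) Spreading.** There are $L\in[1,\lambda]$ and a known $\theta=n^{-o(1)}$, $\theta\le1$, with the following properties in every mode.

1. All rows have norm at most $\lambda$.
2. For $e^{-\sqrt\lambda}\le\epsilon\le1$, every ball of radius $\epsilon$ centered in $[-1,1]^r$ contains at least $\epsilon^rn/\lambda$ rows. Every such ball centered at a point $L\mathbf e_a$ contains at least $\theta\epsilon^rn$ rows.
3. $P(\mathcal N>\omega_{l^*}+L^W/2)\le n^{-W-1}$.

The lower bounds use established hardness assumptions. In $\mathrm{LPN}(q,\eta,M)$, a secret $z$ is uniform in $\mathbb F_q^N$ and we see $M$ independent pairs $(c,\langle c,z\rangle+\mathrm{err})$. Here $c$ is uniform among vectors with exactly $W$ nonzero entries. The error is zero with probability $1-\eta$ and is otherwise a uniform nonzero element. Such a problem is *hard* if every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing it from the *null* case, where the right-hand sides are independent and uniform.

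**(H1)** For some $\beta>0$, $\mathrm{LPN}(q,N^{-\beta},N^{1+\beta})$ is hard, where $q=2$ for even $W$ and $q=4$ for odd $W$ [14]–[16].

**(H2)** For all fixed $\eta\in(0,1/2)$ and $\epsilon>0$, $\mathrm{LPN}(2,\eta,N^{W/2-\epsilon})$ is hard [13], [14].

**(H3)** For every fixed $\epsilon>0$, the analogous problem with $N^{3/2-\epsilon}$ right-hand sides $z_{j_1}+z_{j_2}+z_{j_3}+z_{j_4}z_{j_5}$ is hard. Here $z$ is uniform in $\mathbb F_2^N$, and each public tuple $(j_1,\dots,j_5)$ is uniform among tuples of distinct indices [17], [18].

### A. Main Theoretical Results

*a) Recovery with unknown boundaries:*

**Theorem 1.** Fix $W\ge3$, $r\ge1$, $\Phi$ and the quantizer, and assume (B) and (S). There is $C=C(W,r)$ such that, if $m\ge n\lambda^C\theta^{-(W-1)}$, then with probability $1-o(1)$ Algorithm 1 returns $\hat{\mathcal X}$, in factored form, with

$$\|\hat{\mathcal X}-\mathcal X^*\|_\infty\le\lambda^C\sqrt{n/m}. \tag{4}$$

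It uses $mn^{2+o(1)}$ operations, counting a singular value decomposition as $O(n^3)$.

Call the factors *Gaussian-like* if their rows are independent and, for a fixed $c>0$, each row has $P(|u|>x)\le c^{-1}e^{-cx^2}$ and a law that dominates $ce^{-|u|^2/c}du$. This includes standard Gaussian rows. It also includes arbitrary bounded rows perturbed by Gaussian noise of fixed variance.

**Corollary 1.** Let the factors be Gaussian-like, let the noise be Probit or Logistic, and let some boundary be nonzero with a known bound on its size. There is a constant $C'$ such that (4) holds with probability $1-o(1)$ whenever $m\ge n\exp(C'\lambda^{\kappa/W})$.

*b) Fundamental limitation of polynomial-time recovery:*

**Theorem 2.** Assume (H1). Fix $W\ge3$, $r\ge1$, Probit or Logistic noise, and any quantizer, which the estimator may know. Let all rows be independent and standard Gaussian. There is $c'>0$ such that no polynomial-time estimator is nontrivial with $m\le n\exp(c'\lambda^{\kappa/W})$ measurements.

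*c) The sign quantizer:*

**Theorem 3.** Fix $r\ge1$ and $\epsilon>0$, and let all rows be independent.

(a) Assume (H3), $W\ge4$, and Probit or Logistic noise. Let each row of $\mathbf A_1$ be zero with probability $1/2$ and standard Gaussian otherwise. Let all other rows be standard Gaussian. With the sign quantizer, no polynomial-time estimator is nontrivial for $m\le n^{3/2-\epsilon}$. With any quantizer covered by Corollary 1, (4) holds with probability $1-o(1)$ for $m\ge n\exp(C'\lambda^{\kappa/W})$.

(b) Assume (H2) and $W\ge3$. Let the rows be uniform on $[-1,1]^r$, and let the noise have the symmetric triangular density on $[-r-1,r+1]$. With the sign quantizer, no polynomial-time estimator is nontrivial for $m\le n^{W/2-\epsilon}$. After one boundary in $(r+\frac12,r+\frac9{10})$ is added, (4) holds with probability $1-o(1)$ for $m\ge n\lambda^{C'}$, with $C'=C'(W,r)$.

The positive statements in Theorem 3 use no hardness assumption.

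### B. Analysis

Corollary 1 and Theorem 2 answer (P1) for Gaussian factors and quantizers with a nonzero boundary. The threshold is below every $n^{1+\epsilon}$ and above every $n\log^Cn$. The exponent $\kappa/W$ has a simple origin. Parities become exact once $L^W\asymp\lambda^{\kappa/2}$, and rows of size $L$ have frequency $e^{-\Theta(L^2)}$. At $m=n^W$, the rate (4) has the same dependence on $n$, up to logarithms, as the bound for the global optimizer in [1].

Theorem 3 answers (P2). The separation in (b) is purely computational, because $O(n)$ signs give any fixed accuracy when time is unrestricted [2].

Corollary 1 does not contradict the $n^{W/2}$ conjecture for bounded tensors. The proof of the lower bound in Theorem 3(b) uses only that the $f_l$ are bounded below on the range of the entries. It therefore applies to uniform factors with Probit or Logistic noise and any fixed quantizer.

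## IV. Algorithm

Let $A=A(W,r)$ be a large constant, and set

$$t=\lambda^{-A},\quad \tau=t^{4r+7},\quad \nu=\frac{(t\tau)^r}{2\lambda},\quad \epsilon_0=t^3\tau\nu,\quad k=\lceil(3\lambda/\epsilon_0)^r\rceil.$$

Split the measurements into $\lceil\lambda^2\rceil$ batches of size $m'$, and put $d=m'/n$. Every stage below that reads data uses a fresh batch. Draw a set $\Lambda$ of $\lceil\lambda/(\theta\nu)\rceil$ independent uniform indices, called *seeds*.

Given a mode $w$ and sets $T_v\subseteq[n]$ for $v\ne w$, the *slab* of $i$ consists of the positions with $i_w=i$ and $i_v\in T_v$. The *probe* of a function $g$ at $i$ is

$$\frac{n^W}{m'\prod_{v\ne w}|T_v|}\sum g(\mathbf i,Q), \tag{5}$$

where the sum runs over the measurements of the batch that lie in this slab. A *level-$l$ probe* uses $g=\mathbf 1_{[Q>l]}$, so its mean is the slab average of $\psi_l(\mathcal X^*)$.

The last two steps use sets $C_{w,0},\dots,C_{w,r}$ in each mode. They also use matrices $\mathbf F=(\mathbf F_1,\dots,\mathbf F_W)$, where $\mathbf F_w$ has one row for each $i\in[n]$ and one column for each tuple $(b_v)_{v\ne w}$. The entry in row $i$ and this column refers to the slab of $i$ with $T_v=C_{v,b_v}$. Let $\mathcal G_{b_1,\dots,b_W}$ be the mean of $\mathbf F_1[i,(b_2,\dots,b_W)]$ over $i\in C_{1,b_1}$, and define

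$$\mathcal R(\mathbf F)=\mathcal G\times_1\mathbf F_1\mathbf G_{(1)}^+\cdots\times_W\mathbf F_W\mathbf G_{(W)}^+,\qquad \chi(\mathbf F)=(\mathbf 1^T\mathbf G_{(1)}^+\mathbf 1)^{-1}. \tag{6}$$

Finally, put $\gamma=1+\max I$, $J=\gamma-I$, and $\phi(x)=1-\Phi(\gamma-x)$.

**Algorithm 1** (Recovery by magnitudes and parities)

1. *Magnitudes.* For each mode $w$, fix another mode $w'$.
   - Let $\mathbf B[(l,i),j]$ be $n^2/m'$ times the number of measurements with $i_w=i$, $i_{w'}=j$ and $Q>l$. Let $\hat{\mathbf H}$ be a best approximation of $\mathbf B$ of rank at most $k$.
   - For each seed $s$, let $T(s)=\{j:|\hat{\mathbf H}_{\cdot j}-\hat{\mathbf H}_{\cdot s}|\le3\tau\sqrt n\}$.
   - Whenever $|T(s)|\ge\nu n$, compute the probes of all levels with $T_{w'}=T(s)$ and all other $T_v=[n]$. Let $\rho_1^w(i,i')$ be the largest absolute difference between corresponding probes at $i$ and $i'$.

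2. *Signs.* For each level $l$ and each $(s_1,\dots,s_W)\in\Lambda^W$, let $S_w=\{i:\rho_1^w(i,s_w)\le t^3\}$.
   - Form a system over $\mathbb F_2$ in unknowns $x_{w,i}$, $i\in S_w$. It contains $x_{w,s_w}=0$ for all $w$, and $\sum_wx_{w,i_w}=0$ for every measurement in $\prod_wS_w$ with $Q>l$.
   - By elimination, find the set $P_w\subseteq S_w$ on which every solution vanishes.
   - If all $|P_w|\ge\theta\nu n$, compute level-$l$ probes in every mode, with $T_v=P_v$.

   Define $\rho_2^w$ like $\rho_1^w$, using all probes from Steps 1 and 2.

3. *Initialization.* Call $\{i:\rho_2^w(i,s)\le t^3\}$ the *cell* of the seed $s$. Search over levels $l$ and over choices of $r+1$ cells per mode, each of size at least $\nu n$.
   - Require that the level-$l$ probes of all the associated slabs lie in $\phi(J)$, and apply $(\phi|_J)^{-1}$ to obtain $\mathbf F$.
   - Keep the first choice for which every $\mathbf G_{(w)}$ has smallest singular value at least $\lambda^{-2W-1}$.

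4. *Refinement.* Repeat $\lceil W\log_2n\rceil$ times: put $\hat{\mathcal Z}=\mathcal R(\mathbf F)$, and replace $\mathbf F$ by the probes of
$$g(\mathbf i,Q)=\hat{\mathcal Z}_{\mathbf i}+\frac{\mathbf 1_{[Q>l]}-\phi(\hat{\mathcal Z}_{\mathbf i})}{\phi'(\hat{\mathcal Z}_{\mathbf i})}. \tag{7}$$

**Return** $\hat{\mathcal X}=\mathcal R(\mathbf F)-\chi(\mathbf F)$.

There are $n^{o(1)}$ choices of seeds, and each elimination costs $O(mn^2)$. This gives the stated running time.

## V. Proofs

### A. Proof of Theorem 1

Write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le\lambda^{C_1}y$ for large $n$, where $C_1$ depends on $W$ and $r$ but not on $A$. Choose $A$ so that each of the finitely many factors $\lambda^{C_1}$ below is at most $t^{-1/8}$. Then choose $C$ so that

$$d\ge k\lambda^2\epsilon_0^{-2},\qquad d(\theta\nu)^{W-1}\ge\lambda^2t^{-8}. \tag{8}$$

Let $g=O(1)$ on a slab, and put $\mu=d\prod_v(|T_v|/n)$. The terms of (5) are $O(1/\mu)$, and so is their total variance. By Bernstein's inequality, the probe is within

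$$\lambda\mu^{-1/2}\le t^4 \tag{9}$$

of its mean, except with probability $e^{-\Omega(\lambda^2)}$. There are polynomially many probes, so we assume (9) for all of them.

For any sets $T_v$, the mean of a level-$l$ probe is an $\tilde O(1)$-Lipschitz function of the row $u_i^w$. Hence

$$|u_i^w-u_{i'}^w|\le2t^4\quad\Longrightarrow\quad\rho_1^w(i,i')\le\rho_2^w(i,i')\le t^3. \tag{10}$$

A set of $\theta\nu n$ or more indices that does not depend on $\Lambda$ contains a seed with probability at least $1-1/n$. We use this for a bounded number of sets. Write $\psi=\psi_{l^*}$. By (B), $\psi(0)>0$, $\psi'(0)>0$ and $\psi''(0)\ne0$.

**Lemma 1.** With probability $1-o(1)$, for all $w,i,i',a$, the inequality $\rho_1^w(i,i')\le t^3$ implies $|(u^w_{i,a})^2-(u^w_{i',a})^2|\lesssim t$.

*Proof.* Let $\zeta$ be the entrywise product of independent uniform rows from the modes other than $w$ and $w'$. Define $h_l(u,v)=\mathbb E\,\psi_l(\langle u*v,\zeta\rangle)$ and $h=h_{l^*}$. These functions are symmetric in $u,v$, and they are $\tilde O(1)$-Lipschitz on $|u|,|v|\le\lambda$.

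Let $\mathbf M=\mathbb E\zeta\zeta^T$. Condition (S2), applied to the ball of radius $1/2$ about $\mathbf e_a$, gives $1\lesssim\mathbf M_{aa}$. For $|u||v|\le\sqrt t$, Taylor's theorem gives

$$h(u,v)=\psi(0)+\psi'(0)\langle u*v,\mathbb E\zeta\rangle+\tfrac12\psi''(0)(u*v)^T\mathbf M(u*v)+\tilde O(|u|^3|v|^3). \tag{11}$$

In particular, for $|u|\le\lambda$ and $0<y\le t$,

$$h(u,y\mathbf e_a)+h(u,-y\mathbf e_a)=2\psi(0)+\psi''(0)\mathbf M_{aa}y^2u_a^2+\tilde O(y^3). \tag{12}$$

*Most columns are accurate.* The matrix $\mathbf H=\mathbb E\mathbf B$ has entries $h_l(u_i^w,u_j^{w'})$. We use the matrix Bernstein inequality [21]. A sum of independent centered matrices of dimension $O(n)$, with norms at most $b$ and variance parameter $V$, has norm $O(\sqrt{V\lambda}+b\lambda)$ with probability $1-O(1/n)$. Here $b=O(n^2/m')$ and $V=O(n^3/m')$. Thus $\|\mathbf B-\mathbf H\|\le n\lambda/\sqrt d$.

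Round each $u_j^{w'}$ to an $\epsilon_0$-net of the ball of radius $\lambda$. This gives a matrix $\mathbf H_0$ of rank at most $k$ with $\|\mathbf H-\mathbf H_0\|_F\lesssim\epsilon_0n$. Optimality of $\hat{\mathbf H}$ gives

$$\|\hat{\mathbf H}-\mathbf H_0\|_F^2\le2\langle\mathbf B-\mathbf H_0,\hat{\mathbf H}-\mathbf H_0\rangle.$$

Since $\hat{\mathbf H}-\mathbf H_0$ has rank at most $2k$, (8) yields

$$\|\hat{\mathbf H}-\mathbf H\|_F\le2\sqrt{2k}\,\|\mathbf B-\mathbf H\|+3\|\mathbf H-\mathbf H_0\|_F\lesssim\epsilon_0n.$$

Call $j$ *accurate* if $|\hat{\mathbf H}_{\cdot j}-\mathbf H_{\cdot j}|\le\tau\sqrt n$. At most $t^3\nu n$ indices are inaccurate.

*Some probes evaluate $h$ at $\pm t\mathbf e_a$.* Fix a target $v_*=\pm t\mathbf e_a$. By (S2), at least $\nu n$ accurate indices have rows within $t\tau$ of $v_*$. One of them is a seed $s$, with row $v_0$. All of them belong to $T(s)$. Hence $|T(s)|\ge\nu n$, and at most a fraction $t^3$ of $T(s)$ is inaccurate.

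Take an accurate $j\in T(s)$ with row $v$, and put $D(u)=h(u,v)-h(u,v_0)$. Then $\sum_iD(u_i^w)^2\le25\tau^2n$.

We claim that $|D|\le t^6$ on $[-1,1]^r$. Otherwise $|D|\ge t^6/2$ on a ball of radius $t^7$. By (S2), the sum would then be at least $t^{7r+12}n/(4\lambda)$, which exceeds $25\tau^2n$.

Now apply (12) to $v$ and to $v_0$, with $y=t^2$. It gives $|v_b^2-v_{0,b}^2|\lesssim t^2$ for every $b$, so $|v|\lesssim t$. By (11), $D$ is within $\tilde O(t^3)$ of a quadratic polynomial on $|u|\le\lambda$. This polynomial is $\tilde O(t^3)$ on the cube, so its coefficients are $\tilde O(t^3)$. Therefore $|D(u)|\lesssim t^3$ for all $|u|\le\lambda$.

Averaging over $T(s)$ shows that the level-$l^*$ probe at every $i$ equals $h(u_i^w,v_*)+\tilde O(t^3)$. The lemma follows from (12) with $y=t$. ∎

**Lemma 2.** With probability $1-o(1)$, for all $w,i,i'$, the inequality $\rho_2^w(i,i')\le t^3$ implies $|u_i^w-u_{i'}^w|\lesssim\sqrt t$.

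*Proof.* Fix $a$. Let $U_w$ consist of the indices whose rows are within $t^4$ of $L\mathbf e_a$. Then $|U_w|\ge\theta\nu n$, so there are seeds $s_w\in U_w$. Consider Step 2 with these seeds and level $l^*$. By (10), $U_w\subseteq S_w$.

By Lemma 1, the row of each $i\in S_w$ equals $(-1)^{\sigma_{w,i}}L\mathbf e_a+\tilde O(\sqrt t)$ for a bit $\sigma_{w,i}$. This bit is zero on $U_w$. On $\prod_wS_w$, we therefore have

$$\mathcal X^*_{\mathbf i}=(-1)^{\sum_w\sigma_{w,i_w}}L^W+\tilde O(\sqrt t).$$

By (S3) and $m\le n^W$, with probability at least $1-1/n$ no measurement of odd parity has $Q>l^*$. Then $\sigma$ solves the system. Hence every row in $P_w$ is $L\mathbf e_a+\tilde O(\sqrt t)$.

We next show that $U_w\subseteq P_w$. Consider an assignment of bits on $U_1,\dots,U_W$. Let $p$ be the largest size of a minority class in any $U_w$, and suppose $p\ge1$.

In a mode attaining $p$, every choice of the other coordinates extends to at least $p$ positions of odd sum. The assignment thus has odd sum on at least $p(\theta\nu n)^{W-1}$ positions of $\prod_wU_w$. The entries there are positive, so a measurement at such a position produces an equation with probability at least $\psi(0)$. By (8), the assignment satisfies all equations with probability at most $e^{-\psi(0)p\lambda^2}$.

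There are at most $(2(n+1)^p)^W$ assignments for each $p$. A union bound shows that every solution is constant on each $U_w$. The equations $x_{w,s_w}=0$ make these constants zero. Thus $U_w\subseteq P_w$.

The probes with $T_v=P_v$ are therefore computed, and they equal $\psi(L^{W-1}u^w_{i,a})+\tilde O(\sqrt t)$. Suppose $\rho_2^w(i,i')\le t^3$. Lemma 1 shows that $|u^w_{i,a}|$ and $|u^w_{i',a}|$ differ by $\tilde O(\sqrt t)$, which suffices when the signs agree. When they differ, we use

$$\psi(x')-\psi(x)=\Omega(\min\{1,x'-x\})\qquad(x\le0\le x').$$

This holds because $\psi$ is nondecreasing and $\psi'$ is bounded below near zero. It gives $|u^w_{i,a}-u^w_{i',a}|\lesssim\sqrt t$. ∎

For a level $l$ and a choice of cells, put $c=\gamma-\omega_l$ and $\mathcal Z=\mathcal X^*+c$. Then $\psi_l(\mathcal X^*)=\phi(\mathcal Z)$. Let $\mathbf F^*$ contain the exact slab averages of $\mathcal Z$, and let $\mathcal G^*$ be its core tensor.

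**Lemma 3.** Suppose that every $\mathbf G^*_{(w)}$ has smallest singular value at least $\frac12\lambda^{-2W-1}$. If $\|\mathbf F-\mathbf F^*\|_\infty\le\delta\le t^{1/4}$, then $\|\mathcal R(\mathbf F)-\mathcal Z\|_\infty\lesssim\delta$ and $|\chi(\mathbf F)-c|\lesssim\delta$.

*Proof.* Put $\tilde{\mathbf A}_w=[\mathbf A_w,\mathbf 1]$ and $\mathbf D=\mathrm{diag}(1,\dots,1,c)$. Let $\mathbf U_w$ be the square matrix whose rows are the cell averages of the rows of $\tilde{\mathbf A}_w$. Let $\mathbf V_w$ be the Khatri–Rao product of the $\mathbf U_v$ with $v\ne w$. Multilinearity gives

$$\mathbf F_w^*=\tilde{\mathbf A}_w\mathbf D\mathbf V_w^T,\qquad\mathbf G^*_{(w)}=\mathbf U_w\mathbf D\mathbf V_w^T. \tag{13}$$

The second matrix has full row rank, so $c\neq0$ and $(\mathbf G^*_{(w)})^+=(\mathbf V_w^T)^+\mathbf D^{-1}\mathbf U_w^{-1}$. Hence $\mathbf F_w^*(\mathbf G^*_{(w)})^+=\tilde{\mathbf A}_w\mathbf U_w^{-1}$, which gives $\mathcal R(\mathbf F^*)=\mathcal Z$. The last columns of $\mathbf U_1$ and $\mathbf V_1$ consist of ones, so $\mathbf 1^T(\mathbf G^*_{(1)})^+\mathbf 1=1/c$.

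The formula $\mathbf G^+=\mathbf G^T(\mathbf G\mathbf G^T)^{-1}$ shows that the pseudoinverses are $\tilde O(1)$ and change by $\tilde O(\delta)$. Each entry of $\mathcal R$ is a sum of a bounded number of products of $\tilde O(1)$ terms. Finally, $c$ is a nonzero constant. Both estimates follow. ∎

*Every accepted choice in Step 3 is correct.* By Lemma 2, $\mathcal Z$ varies by $\tilde O(\sqrt t)$ on each slab. Each probe therefore equals $\phi$ of the corresponding entry of $\mathbf F^*$, up to $\tilde O(\sqrt t)$. The function $\phi$ is nondecreasing, and $\phi'$ is bounded below on a neighborhood of $J$. Thus an accepted choice has $\|\mathbf F-\mathbf F^*\|_\infty\lesssim\sqrt t$ and satisfies the hypothesis of Lemma 3. Moreover, $\mathcal Z$ is within $o(1)$ of $J$ on all its slabs.

*Some choice is accepted.* Take $l=l^*$ and seeds whose rows are within $t^4$ of $0,\lambda^{-2}\mathbf e_1,\dots,\lambda^{-2}\mathbf e_r$. By (10) and (S2), their cells have size at least $\nu n$. On their slabs, (1) gives $|\mathcal X^*_{\mathbf i}|\le\lambda(2\lambda^{-2})^{W-1}=o(1)$. Since $c$ is interior to $J$, the probes lie in $\phi(J)$.

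Each $\mathbf U_w$ has smallest singular value $\Omega(\lambda^{-2})$. Also $c\ge1$, and $\mathbf V_w$ is a column submatrix of a Kronecker product of the $\mathbf U_v$. By (13), the smallest singular value of $\mathbf G^*_{(w)}$ is $\Omega(\lambda^{-2W})$, so the test is passed.

*Refinement.* Suppose that $\|\mathbf F-\mathbf F^*\|_\infty=\delta\le t^{1/4}$. Lemma 3 gives $\|\hat{\mathcal Z}-\mathcal Z\|_\infty\lesssim\delta$. On the slabs, the function (7) is bounded, and Taylor's theorem gives

$$\mathbb E[g\mid\mathbf i]=\mathcal Z_{\mathbf i}+\tilde O(\delta^2).$$

By (9), the next error is at most $\delta/2+\xi$, where $\xi=\lambda(d\nu^{W-1})^{-1/2}\le t^4$. It stays below $t^{1/4}$, and after the last round it is at most $2\xi+n^{-W}$. Since $\xi\le\lambda^{O(1)}\sqrt{n/m}$, Lemma 3 proves (4), after enlarging $C$. ∎

### B. Proof of Corollary 1 and the Positive Parts of Theorem 3

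For Gaussian-like factors, (S1) holds with probability $1-o(1)$. Condition (S3) holds with $L=O(\lambda^{\kappa/(2W)})$. Near each $L\mathbf e_a$, the law of a row dominates $e^{-O(L^2)}$ times Lebesgue measure. Near the cube, it dominates a constant times Lebesgue measure.

Take $\theta=e^{-O(L^2)}$, which is $n^{-o(1)}$ because $\kappa<W$. Each ball in (S2) has expected count $n^{1-o(1)}$. Chernoff's inequality, with a union bound over a grid of centers and dyadic radii, proves (S2). Theorem 1 now gives Corollary 1. The factors in Theorem 3(a) are Gaussian-like.

For Theorem 3(b), take $L=1$, $\theta=1/\lambda$ and $I=[r+\frac12,r+\frac9{10}]$. The same counting argument proves (S2), and the probability in (S3) is zero. Near $I$, the function $\Phi$ is an increasing quadratic with nonzero second derivative, so (B) holds. ∎

### C. From Estimation to Distinguishing

Each reduction draws its own factor rows $\tilde u_i^w$, which define a known tensor $\tilde{\mathcal X}$. It then converts the equations of the hard problem into independent pairs $(\mathbf i,y)$ with $y\in\{\pm1\}$. Real numbers are computed to polynomially many bits, which changes the distributions by $o(1)$. The estimator is stopped if it exceeds its time bound.

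**Lemma 4.** Suppose that $\|\tilde{\mathcal X}\|_\infty,\|\mathcal X^*\|_\infty\le\lambda^W$ and $\|\mathcal X^*\|_F^2=\Omega(n^W)$. Let $\hat{\mathcal X}$ be an estimate, clipped to $[-\lambda^W,\lambda^W]$. Take $\lceil\lambda^{4W+4}\rceil$ fresh pairs $(\mathbf i,y)$, with $\mathbf i$ uniform on a set of density $1-o(\lambda^{-2W})$. Accept if the average of $y\tilde{\mathcal X}_{\mathbf i}\hat{\mathcal X}_{\mathbf i}$ exceeds $\lambda^{-1/2}$.

1. If the $y$ are independent uniform signs, the test accepts with probability at most $e^{-\lambda^3/2}$.
2. If $\mathbb E[y\mid\mathbf i]\tilde{\mathcal X}_{\mathbf i}=\varrho\mathcal X^*_{\mathbf i}$ for a common $\varrho\ge1/2$, and (3) holds before clipping, the test accepts with probability $1-o(1)$.

*Proof.* Clipping preserves (3), which implies $2\langle\hat{\mathcal X},\mathcal X^*\rangle\ge\varepsilon\|\mathcal X^*\|_F^2$. The mean of the statistic is therefore zero in the first case and $\Omega(1)$ in the second. Its terms are bounded by $\lambda^{2W}$, so Hoeffding's inequality applies. ∎

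The norm conditions hold with probability $1-o(1)$ in all three models. The first case of the lemma uses only the bound on $\tilde{\mathcal X}$. It remains to simulate the measurements: a nontrivial estimator then gives advantage $\varepsilon-o(1)$.

We also need the following conversion. Suppose that $y$ equals a hidden sign $s$, flipped with known probability $\eta'\le1/4$. Suppose that $f_l(\pm x)\ge2\eta'$ for all $l$. Output the level $l$ with probability

$$\frac{(1-\eta')f_l(yx)-\eta'f_l(-yx)}{1-2\eta'}. \tag{14}$$

These numbers are nonnegative and sum to one. Averaging over the flip shows that the output has law $f_l(sx)$.

### D. Proof of Theorem 2

Formula (14) cannot simulate the nearly noiseless measurements at large rows. We therefore tie the hidden signs together so that they cancel at all such measurements.

Put $d=\lceil\exp(c'\lambda^{\kappa/W})\rceil$. An estimator can ignore extra data, so assume $m=nd$. Take an instance of (H1) with $N=Wn$.

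*Components.* Draw Gaussian rows $\tilde u_i^w$ and $m$ uniform positions. View the positions as hyperedges on the $Wn$ vertices $(w,i)$. A vertex is *heavy* if $|\tilde u_i^w|^2>25\log d$, and *light* otherwise. Since $\mathbb Ee^{|\tilde u|^2/4}=2^{r/2}$, a vertex is heavy with probability at most $d^{-6}$. A position is heavy if it contains a heavy vertex, and light otherwise. Form the connected components of the heavy positions, counting isolated vertices as components.

With probability $1-o(1)$, every vertex lies in at most $2d$ of the $m$ positions, and at most $nd^{-5}$ vertices are heavy. Join two vertices if their distance in the full hypergraph is at most two. The resulting graph has maximum degree $\Delta=O(d^2)$, and it is independent of the heavy marks. The heavy vertices of a component are connected in this graph.

A graph of maximum degree $\Delta$ has at most $(e\Delta)^p$ connected sets of size $p$ through a given vertex. The expected number of connected heavy sets of size $\lceil\lambda\rceil$ is thus at most

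$$Wn(e\Delta d^{-6})^{\lceil\lambda\rceil}=o(1).$$

Hence, with probability $1-o(1)$, every component has at most $2Wd\lambda\le d^{3/2}$ vertices. The nonsingleton components contain $O(nd^{-4})$ vertices in total, so $O(nd^{-5/2})$ pairs of vertices share a component. The reduction rejects if these bounds, or the bound on the number of heavy vertices, fail.

Let $E$ be the set of light tuples whose $W$ vertices lie in distinct components. Its density is $1-O(d^{-5})$. A uniform light tuple falls outside $E$ with probability $O(d^{-5/2}/n)$.

Given the rows and the heavy positions, the remaining positions are independent uniform light tuples. Replacing them by independent uniform elements of $E$ therefore changes the law by $O(md^{-5/2}/n)=o(1)$ in total variation.

*Hidden signs.* Choose nonzero $c_1,\dots,c_W\in\mathbb F_q$ with sum zero. For even $W$, take all ones. For odd $W$, take the three nonzero elements of $\mathbb F_4$ followed by ones. Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Assign a separate secret variable $z_j$ to each component $j$. For a vertex $(w,i)$ in that component, define

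$$s_i^w=(-1)^{\mathrm{Tr}(c_wz_j)},\qquad u_i^w=s_i^w\tilde u_i^w. \tag{15}$$

The signs depend only on $z$, the row norms and the heavy positions. By symmetry, the $u_i^w$ are independent standard Gaussian rows, independent of the original positions.

All vertices of a heavy position share a component. The product of their signs is $(-1)^{\mathrm{Tr}((\sum_wc_w)z_j)}=1$. Hence $\mathcal X^*_{\mathbf i}=\tilde{\mathcal X}_{\mathbf i}$ there, and the reduction can generate that measurement itself.

*Light measurements.* Let $n_w(j)$ be the number of light mode-$w$ vertices in component $j$, with $n_w(j)=0$ for unused variables. Process each LPN equation as follows.

1. Order its support at random as $(j_1,\dots,j_W)$, and discard it unless its coefficients are $(c_1,\dots,c_W)$.
2. Keep it with probability $\prod_w(n_w(j_w)/d^{3/2})$.
3. Choose a uniform light mode-$w$ vertex of component $j_w$, for each $w$.

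The resulting position is uniform on $E$. An equation is kept with probability $n^{-o(1)}$, so $N^{1+\beta}$ equations suffice for all light positions and for Lemma 4.

Let $y$ be $(-1)$ raised to the trace of the right-hand side. In the planted case, $y$ is $\prod_ws^w_{i_w}$, flipped independently with a known probability $\eta'\le N^{-\beta}$. In the null case, $y$ is uniform.

At a light position, (1) gives $|\tilde{\mathcal X}_{\mathbf i}|\le(25\log d)^{W/2}$. For both noise laws, there is a constant $C_2$ with

$$f_l(x)\ge\exp\big(-C_2(1+|x|^{2/\kappa})\big)\qquad\text{for all }l\text{ and }x.$$

Since $(\log d)^{W/\kappa}=((c')^{W/\kappa}+o(1))\lambda$, a small enough $c'$ gives $f_l(\pm\tilde{\mathcal X}_{\mathbf i})\ge2N^{-\beta}$. Formula (14) then produces a measurement with the correct law. Lemma 4, with $\varrho=1-2\eta'$, contradicts (H1). ∎

### E. Proof of the Lower Bounds in Theorem 3

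We may assume $\epsilon<1/4$.

*Part (a).* Here the nonlinear term of the generator hides which rows of $\mathbf A_1$ are zero. Take an instance of (H3) with $N=5n$. Split the secret into blocks $z^1,\dots,z^5$ of length $n$. Draw standard Gaussian rows $\tilde u_i^w$, and define

$$u_i^1=\mathbf 1_{[z_i^4=0]}\tilde u_i^1,\qquad u_i^w=(-1)^{z_i^{w-1}}\tilde u_i^w\ \ (w=2,3,4),\qquad u_i^w=\tilde u_i^w\ \ (w>4).$$

These rows have the required law and are independent of $z^5$.

For each integer $p\in[n^{1-\epsilon/2},n]$, make the following run. Keep the equations whose five indices lie in the five respective blocks, with the last among the first $p$ indices of its block. Number indices within their blocks. Turn each kept equation into the position with

$$(i_1,i_2,i_3,i_4)=(j_4,j_1,j_2,j_3),$$

choosing the remaining coordinates uniformly. This position is uniform and independent of $j_5$. A fraction $\Omega(n^{-\epsilon/2})$ of the equations is kept, so $N^{3/2-\epsilon/3}$ equations suffice.

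Let $y$ be $(-1)$ raised to the right-hand side. Give the estimator the sign

$$y\cdot\mathrm{sign}(\tilde{\mathcal X}_{\mathbf i}+\mathcal N),$$

with fresh noise, and then apply Lemma 4 to unused equations. Accept if any run accepts. In the null case, the acceptance probability is at most $ne^{-\lambda^3/2}+o(1)$.

Consider the planted case. The arcsine law says that the time of the last zero of an $n$-step simple random walk, divided by $n$, converges to a law with no atom at zero. So with probability $1-o(1)$, some permitted $p$ has $\sum_{j\le p}(-1)^{z_j^5}=0$. Condition on $z^5$ and consider such a run. The bit $z^5_{j_5}$ is then exactly uniform and independent across equations.

If $z_{i_1}^4=0$, then $y\tilde{\mathcal X}_{\mathbf i}=\mathcal X^*_{\mathbf i}$. By symmetry of the noise, the output has the law of $\mathrm{sign}(\mathcal X^*_{\mathbf i}+\mathcal N)$. If $z_{i_1}^4=1$, the output is a fresh uniform sign. This is also the correct law, since $\mathcal X^*_{\mathbf i}=0$.

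The simulation is therefore exact, and $\mathbb E[y\mid\mathbf i]\tilde{\mathcal X}_{\mathbf i}=\mathcal X^*_{\mathbf i}$ in both cases. Lemma 4 contradicts (H3).

*Part (b).* Here $|\tilde{\mathcal X}_{\mathbf i}|\le r$, and both $f_l$ are at least $1/(2(r+1)^2)$ on $[-r,r]$. Take an instance of (H2) with $\eta=1/(4(r+1)^2)$ and $N=Wn$. Split its variables into $W$ blocks, and keep the constant fraction of equations with one variable in each block. These give uniform positions.

Draw uniform rows $\tilde u_i^w$ and put $u_i^w=(-1)^{z_i^w}\tilde u_i^w$, which is again uniform on the cube. Formula (14) simulates every measurement exactly, and $N^{W/2-\epsilon/2}$ equations suffice. Lemma 4, with $\varrho=1-2\eta$, contradicts (H2). ∎

## VI. Conclusion

For Gaussian factors of fixed rank and order, Probit or Logistic noise, and a quantizer with a nonzero boundary, the polynomial-time sample threshold is $n\exp(\Theta(\log^{\kappa/W}n))$, with the lower bound conditional on sparse LPN. The boundaries need not be known. Under the stated assumptions, there are also models in which sign measurements need polynomially more data than three-level measurements.

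The results are asymptotic, and the logarithmic factors in Algorithm 1 are too large for practical use. We do not determine the constant in the exponent or allow the rank to grow. For the sign quantizer with purely Gaussian factors, we prove only the lower bound of Theorem 2. Whether a polynomial lower bound holds there remains open.
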